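\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Barrier Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

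\begin{document}
\frenchspacing

\begin{abstract}
We determine how a discontinuous payoff should be priced and hedged under
expected shortfall when a Black--Scholes market can be traded on $n$
equidistant dates and $n$ is large.

The premium over the risk-neutral price is asymptotic to
$\kappa_\alpha A_0\sqrt{\log n/(2n)}$. Here $\kappa_\alpha$ is the expected
shortfall of a standard normal variable and, for a binary option on any number
of assets, $A_0$ is the Gaussian perimeter of the exercise region. The formula
extends to payoffs of bounded variation whose gradient has a local dimension.

Away from maturity, every asymptotically optimal hedge of a digital option has
the gains of a model hedge with a shifted strike. We find the size of this
barrier shift, which vanishes exactly at the confidence level $50\%$. Both
effects had been observed in deep hedging experiments.

An explicit optimal strategy lets the shifted strike float with the running
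hedging error. Memory is necessary: if positions depend only on time and spot,
the best premium for a digital is of the larger order $\log n/\sqrt n$.
\end{abstract}

\maketitle

\noindent\textbf{Key words and phrases:} barrier shift, digital options,
expected shortfall, discrete hedging, deep hedging, Gaussian perimeter.\\
\textbf{MSC 2020 Classification: 91G20, 91G70, 60H05, 60G42}

\section{Introduction}

A trading desk which sells a digital option rarely hedges the contract it has
sold. It books a slightly more valuable contract, with the strike moved in the
client's favour, and hedges that one. This \emph{barrier shift} provides a
reserve for the scenarios in which the spot is close to the strike just before
expiry, when daily rebalancing cannot keep up with the delta. Its size is
usually set by rules of thumb.

Buehler, Gonon, Teichmann and Wood \cite[Section~5.2]{BGTW} saw such a shift
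emerge from an optimization. They trained neural networks to hedge a narrow call
spread under expected shortfall, with daily trading and no transaction costs.
They identify the confidence level $\alpha=50\%$ with the model hedge, and they
read the flatter strategies learned at $95\%$ and $99\%$ as barrier shifts.
This suggests the following questions:
\begin{itemize}
\item Section~\ref{subsec:price}: What is the expected shortfall price of a
  discontinuity?
\item Section~\ref{subsec:shift}: Is the optimal hedge really a barrier shift,
  how large is the shift, and what is special about $50\%$?
\item Section~\ref{subsec:memory}: Can a network which sees only time and spot
  hedge a digital optimally?
\end{itemize}

We answer them in the Black--Scholes model as the number $n$ of trading dates
grows. Let $z_\alpha$ and $\kappa_\alpha$ be the $\alpha$-quantile and the
expected shortfall of a standard normal variable. For a digital call with strike
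$K$, volatility $\sigma$ and time step $\Delta t$, the rule is to
\[
 \text{hedge at the strike }\ K e^{-z_\alpha\sigma\sqrt{\Delta t\log n/2}},
 \qquad
 \text{price at the strike }\ K e^{-\kappa_\alpha\sigma\sqrt{\Delta t\log n/2}} .
\]
The level $50\%$ is special because $z_{1/2}=0$. The hedging strike is only a
starting value: each period's hedging error is absorbed by moving it. We call
this a \emph{floating barrier}.

The logarithm has a simple origin. Each halving of the time to maturity
contributes about $n^{-1/2}$ to the mean absolute error of the model hedge. The
contributions arise on essentially disjoint events, so they add up to
$\log n/\sqrt n$. A floating barrier reinvests each of them in the same security,
a bet that the spot ends at the strike. Gains and losses from different time
scales then offset each other, and only $\sqrt{\log n/n}$ remains. We prove that
no strategy does better, including the constant.

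Our results are asymptotic and contain no numerical experiments. They do not
cover transaction costs, or the Heston model used in \cite{BGTW}.

\subsection{Related literature}

Discrete hedging of irregular payoffs has mostly been studied in $L^p$ with
$p\ge2$, or in law; see the survey \cite{GG}. Gobet and Temam \cite{GT01} show
that the model hedge of a digital on equidistant dates has an $L^2$ error of
order $n^{-1/4}$, although $\sqrt n$ times the error converges in law. Geiss and
Toivola \cite{GT09} study the integrability of such limits. The closest result to
ours is their Theorem~5.1 in \cite{GT15}. It describes the best $L^p$ error over
all strategies up to constant factors, for $2\le p<\infty$, and shows that the
model hedge is optimal up to such a factor. Expected shortfall corresponds to
$p=1$. There we obtain the exact asymptotics, and the model hedge turns out to be
suboptimal by an unbounded factor. We are not aware of earlier results on the
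optimal order in this case.

Barrier shifts have been explained by super-replication under leverage
constraints, see \cite{BCS} and \cite{SSW}; their size then comes from the
constraint. Static call spread hedges of digitals are optimized in \cite{BOO}.
The shift of \cite{BGK} corrects for discrete monitoring and is unrelated to
hedging risk. Delta hedging the digital which current wealth can afford is known
from continuous-time goal reaching, see \cite{Kul} and \cite{Bro}. The floating
barrier is a relative of that rule. It is also known that optimal policies under
expected shortfall depend on accumulated gains, see \cite{BO} and, for deep
hedging, \cite{CKK}. Theorem~\ref{thm:memory} shows that this dependence changes
the rate of convergence.

Our proofs borrow three ideas. The relation between a log-density and the energy
of its drift is F\"ollmer's \cite{Fol}. A $[0,1]$-valued martingale serves as
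the dual variable for expected shortfall in, for example, \cite{MMM}. The Gaussian
isoperimetric function is used as a Bellman function in \cite{Bob} and \cite{BM}.

\subsection{Outline}

Section~\ref{sec:setting} describes the market and the payoffs. In
Section~\ref{sec:units} we express hedging errors in units of a barrier shift and
compute their total variance. Section~\ref{sec:hedging} contains the strategy,
the matching lower bound and the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:digital} treats digital options.

\section{Setting: Discrete hedging of discontinuous payoffs}\label{sec:setting}

Let $W$ be the coordinate process on $C([0,1];\R^d)$ and let $\P$ be Wiener
measure. Rates are zero and time is scaled so that the maturity is $1$. For an
invertible matrix $\Sigma$, the hedging instruments have prices
\[
 S^i_t=S^i_0\exp\big((\Sigma W_t)^i-\tfrac12(\Sigma\Sigma^\top)_{ii}\,t\big),
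 \qquad i=1,\dots,d .
\]
The trading dates are $t_k=kh$ with $h=1/n$, and $m_k:=n-k$ periods remain at
$t_k$. We put $\xi_k:=(W_{t_k}-W_{t_{k-1}})/\sqrt h$,
$\Fc_k:=\sigma(\xi_1,\dots,\xi_k)$ and $\E_k:=\E[\,\cdot\,|\Fc_k]$. The symbols
$\E$ and $\E_k$ always refer to $\P$.

\subsubsection*{Conventions}
Throughout, $n$ is large and
\[
 L_n:=\sqrt{\tfrac12\log n},\qquad s_n:=\sqrt h\,L_n,\qquad
 k_-:=n-\lceil n/\log n\rceil,\qquad k_+:=n-\lceil\log^4 n\rceil .
\]
Positive constants $c,C$ do not depend on $n$, $k$ or the strategy. We write
$\Delta X_{k+1}=X_{k+1}-X_k$. Matrices carry the Hilbert--Schmidt product
$\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The density of $W_t$ is $\phi_t$.
The letter $N$ denotes an independent standard normal variable, with density
$\varphi$ and distribution function $\Phi$. We set
\[
 \psi(x):=\E[(N-x)^+]=\varphi(x)-x\Phi(-x),\qquad I:=\varphi\circ\Phi^{-1},
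\]
with $I(0)=I(1)=0$. Recall that $I''=-1/I$ on $(0,1)$.

\subsubsection*{Trading strategies}
Let $\Hc$ be the set of $(\Fc_k)$-adapted holdings $\delta=(\delta_k)_{k<n}$
with $\E|\delta^i_kS^i_{t_k}|<\infty$. Their gains can be written as
\[
 (\delta\cdot S)_l:=\sum_{k<l}\delta_k\cdot(S_{t_{k+1}}-S_{t_k})
 =\sqrt h\sum_{k<l}\theta_k\cdot\zeta_{k+1},
\]
where $\theta_k:=\Sigma^\top(\delta^i_kS^i_{t_k})_{i}$ and
$\zeta_k:=h^{-1/2}\Sigma^{-1}(S^i_{t_k}/S^i_{t_{k-1}}-1)_i$. We specify
strategies through $\theta$. The vector $\zeta_k$ is a centred function of
$\xi_k$ with $\E|\zeta_k-\xi_k|^2\le Ch$. We also use
$\chi_k:=\frac12(\xi_k\xi_k^\top-\mathrm{Id})$, which satisfies
$\E\langle M,\chi_k\rangle^2=\frac12|M|^2$ for symmetric $M$. The index $k$ is
dropped when it plays no role.

\subsubsection*{Prices}
For $\alpha\in(0,1)$, expected shortfall and the price of a claim $Z$ are
\begin{equation}\label{eq:ES}
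 \rho(X):=\min_{w\in\R}\Big\{w+\frac{\E[(-X-w)^+]}{1-\alpha}\Big\},\qquad
 p_n(Z):=\inf_{\delta\in\Hc}\rho\big(-Z+(\delta\cdot S)_n\big).
\end{equation}
Since gains are centred, $p_n(Z)\ge q:=\E[Z]$ and $p_n(0)=0$. Thus $p_n$ is the
indifference price of \cite{BGTW}. Put $z_\alpha:=\Phi^{-1}(\alpha)$ and
$\kappa_\alpha:=\varphi(z_\alpha)/(1-\alpha)$. The function
\begin{equation}\label{eq:J}
 J(x):=x+\frac{\psi(x)}{1-\alpha}
\end{equation}
is strictly convex and has its minimum $\kappa_\alpha$ at $z_\alpha$.

\subsubsection*{Payoffs}
We take $Z=g(W_1)$, where $g$ is locally of bounded variation. Its gradient is
a vector measure $Dg=\nu\mu$ with $\mu:=|Dg|$ and $|\nu|=1$. We assume $\mu\ne0$
and:
\begin{itemize}
\item[(A1)] $|g(x)|\le Ce^{C|x|}$ and $\int e^{-C|x|}\mu(\mathrm dx)<\infty$ for
  some $C$;
\item[(A2)] the local dimension
  $\dim_\mu(x):=\lim_{r\downarrow0}\log\mu(B(x,r))/\log r$ exists $\mu$-a.e.
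\end{itemize}
The local dimension of a Radon measure lies in $[0,d]$ almost everywhere. We
define
\begin{equation}\label{eq:A0}
 a(x):=\sqrt{d-\dim_\mu(x)},\qquad A_0:=\int a(x)\phi_1(x)\,\mu(\mathrm dx).
\end{equation}

\begin{example}\label{ex:jump}
Suppose that $Dg$ has no Cantor part, as for books of calls, puts and digitals.
Then $\mu$ is the sum of $|\nabla g|\dd x$ and of the jump size $|g^+-g^-|$
times surface measure $\mathfrak s$ on the rectifiable jump set $J_g$. By the
density theorems in \cite[Chapters~2 and~3]{AFP}, $\mu(B(x,r))$ is of exact
order $r^d$ almost everywhere for the first part and $r^{d-1}$ almost everywhere
for the second. So (A2) holds and
\[
 A_0=\int_{J_g}|g^+-g^-|\,\phi_1\dd\mathfrak s .
\]
For the Cantor function in $d=1$, one has instead $a=\sqrt{1-\log2/\log3}$.
\end{example}

The model price is $u(t,x):=\E[g(x+W_{1-t})]$, and the \emph{model hedge}
$\delta^H$ is given by $\theta_k=\nabla u(t_k,W_{t_k})$. With
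$U_k:=u(t_k,W_{t_k})$, its one-period errors are
\[
 e_{k+1}:=\Delta U_{k+1}-\sqrt h\,\nabla u(t_k,W_{t_k})\cdot\zeta_{k+1}.
\]

\section{Measuring hedging errors in units of a barrier shift}\label{sec:units}

For $t<1$ let
\[
 P(t,x):=\int\phi_{1-t}(x'-x)\,\mu(\mathrm dx'),\qquad
 A(t,x):=\int\phi_{1-t}(x'-x)\,a(x')\,\mu(\mathrm dx').
\]
We write $P_k,A_k$ for the values at $(t_k,W_{t_k})$, in agreement with
\eqref{eq:A0}. Both are martingales. Derivatives without arguments are evaluated
along the path of $W$. For a digital call $P=A=\partial_xu$, which is the value
of lowering the barrier, per unit of shift. We use $P$ as num\'eraire.

\subsection{The barrier measure}

Let $\Q$ be the law under which $W_1$ has distribution $\phi_1\mu/P_0$ and $W$
is a Brownian bridge given $W_1$. On $\sigma(W_s:s\le t)$, $t<1$, it has density
$P(t,W_t)/P_0$ with respect to $\P$. In particular,
\begin{equation}\label{eq:change}
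 \E[P_kX]=P_0\,\E_\Q[X]\qquad\text{for $\Fc_k$-measurable $X\ge0$ and $k<n$.}
\end{equation}
Given the path up to $t$, the $\Q$-law of $W_1$ is
$\phi_{1-t}(\cdot-W_t)\mu/P(t,W_t)$. Put $y_t:=(W_1-W_t)/\sqrt{1-t}$, and let
$H_j$, $j\in\mathbb N_0^d$, be the Hermite polynomials with
$\E[H_j(\xi)^2]=j!$. Differentiating the heat kernel gives
\begin{equation}\label{eq:deriv}
 \frac{\partial^j(P,A,\nabla u)}{P}(t,W_t)
 =(1-t)^{-|j|/2}\,\E_\Q\big[(1,a(W_1),\nu(W_1))\,H_j(y_t)\,\big|\,W_s,\ s\le t\big].
\end{equation}
The case $j=0$ and martingale convergence show that $\Q$-a.s.
\begin{equation}\label{eq:limits}
 (A/P)(t,W_t)\to a(W_1),\qquad(\nabla u/P)(t,W_t)\to\nu(W_1)\qquad(t\uparrow1).
\end{equation}

Under $\Q$ we have $y_t=\sqrt{1-t}\,W_1+\sqrt t\,G$ with a standard normal
vector $G$ independent of $W_1$. Hence $|y_t|^2\le|W_1|^2+|G|^2$, and (A1) gives
$\sup_t\E_\Q[e^{5|y_t|^2/12}]<\infty$. We introduce
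\[
 \Theta_k:=e^{|y_{t_k}|^2/6},\qquad
 \beta_k:=\sqrt h\,\frac{\nabla P}{P}(t_k,W_{t_k}),\qquad
 \gamma_k:=\sqrt h\,\frac{D^2u}{P}(t_k,W_{t_k}).
\]
By \eqref{eq:deriv}, for every $p<\infty$,
\begin{equation}\label{eq:moments}
 \|\Theta_k\|_{L^{5/2}(\Q)}\le C,\qquad
 \|\beta_k\|_{L^p(\Q)}+\|\gamma_k\|_{L^p(\Q)}\le C_p\,m_k^{-1/2}.
\end{equation}

Let $\Gc_k:=\Fc_k\vee\sigma(W_1)$ and $k\le n-2$. Under $\Q$ the next increment
is that of a bridge:
\begin{equation}\label{eq:bridge}
 \xi_{k+1}=m_k^{-1/2}y_{t_k}+(1-m_k^{-1})^{1/2}\,\tilde\xi_{k+1},
\end{equation}
with $\tilde\xi_{k+1}$ standard normal and independent of $\Gc_k$. By Mehler's
formula, the conditional density of $\xi_{k+1}$ relative to the standard normal
law is $\sum_jm_k^{-|j|/2}H_j(y_{t_k})H_j(\cdot)/j!$. The same formula gives
$\sum_j2^{-|j|}H_j(y)^2/j!=(4/3)^{d/2}e^{|y|^2/3}$, so that
\begin{equation}\label{eq:mehler}
 \sum_{|j|\ge2}m_k^{-|j|}\frac{H_j(y_{t_k})^2}{j!}\le C\,\frac{\Theta_k^2}{m_k^2}.
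\end{equation}
For square-integrable $f(\xi)$, the Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:compare}
 \Big|\E_\Q[f(\xi_{k+1})|\Gc_k]-\E[f(\xi)]-m_k^{-1/2}y_{t_k}\cdot\E[\xi f(\xi)]\Big|
 \le C\,\|f(\xi)\|_{L^2(\P)}\frac{\Theta_k}{m_k}.
\end{equation}

\subsection{Errors of the model hedge}

\begin{lemma}\label{lem:step}
For $k\le n-2$ one has
\begin{gather*}
 e_{k+1}=\sqrt h\,P_k\big(\langle\gamma_k,\chi_{k+1}\rangle+r^U_{k+1}\big),\\
 \Delta P_{k+1}=\sqrt h\,\nabla P\cdot\zeta_{k+1}+P_kr^P_{k+1},\qquad
 \Delta A_{k+1}=\sqrt h\,\nabla A\cdot\zeta_{k+1}+P_kr^A_{k+1}.
\end{gather*}
The remainders are centred under $\E_k$ and satisfy
\[
 \E_k\big[(r^P_{k+1})^2+(r^A_{k+1})^2\big]\le\frac{C\,\E_\Q[\Theta_k^2|\Fc_k]}{m_k^2},
 \qquad
 \E_k\big[(r^U_{k+1})^2\big]\le\frac{C\,\E_\Q[\Theta_k^2|\Fc_k]}{m_k^2}+Ch .
\]
\end{lemma}

\begin{proof}
Each $f\in\{u,P,A\}$ solves the backward heat equation. Gaussian integration by
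parts gives the orthogonal expansion
\[
 f(t_{k+1},x+\sqrt h\,\xi)=\sum_j\frac{h^{|j|/2}}{j!}\,\partial^jf(t_k,x)\,H_j(\xi).
\]
For $P$ and $A$, the terms with $|j|\ge2$ are estimated by \eqref{eq:deriv},
Jensen's inequality and \eqref{eq:mehler}. For $u$, the terms with $|j|=2$ sum to
$h\langle D^2u,\chi\rangle$. If $|j|\ge3$, we write
$\partial^j=\partial^i\partial_l$ with $|i|=|j|-1$. Then $j!\ge i!$ and each $i$
occurs at most $d$ times, so the same estimate applies with an extra factor $h$.

It remains to replace $\xi$ by $\zeta$ in the linear terms. Since
$|\nabla u|\le P$, this adds at most $Ch$ to the bound for $r^U$. For $r^P$ and
$r^A$ it adds at most $Chm_k^{-1}\E_\Q[|y_{t_k}|^2|\Fc_k]$, and $h\le m_k^{-1}$.
\end{proof}

The next lemma turns variances under $\Q$ into $L^1$ bounds under $\P$.

\begin{lemma}\label{lem:sum}
For $k<n$ let $x_{k+1}$ be $\Fc_{k+1}$-measurable with $\E_k[x_{k+1}]=0$, and
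let $v_k:=\E_\Q[\E_k[x_{k+1}^2]]$ be finite. Then
\[
 \E\Big|\sum_{k<n}P_kx_{k+1}\Big|\le
 C\sum_{i\ge0}\Big(\sum_{k:\,2^i\le m_k<2^{i+1}}v_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
It suffices to treat one dyadic block, with first index $l$. The $L^1$ norm of a
martingale starting at zero is at most a constant times the mean of its
conditional square function, see \cite{BG}. With Cauchy--Schwarz and
\eqref{eq:change} we obtain
\[
 \E\Big|\sum_kP_kx_{k+1}\Big|\le C\,\E\Big(\sum_kP_k^2\,\E_k[x_{k+1}^2]\Big)^{1/2}
 \le C\big(\E\max_kP_k\big)^{1/2}\Big(P_0\sum_kv_k\Big)^{1/2}.
\]
For fixed $x$, the positive martingale $M_k=\phi_{1-t_k}(x-W_{t_k})$ is bounded
on the block by $2^{d/2}e^{|y|^2/2}M_l$, where $y=(x-W_{t_l})/\sqrt{1-t_l}$.
Integrating Doob's inequality $\P[\max_kM_k>s|\Fc_l]\le M_l/s$ gives
$\E_l\max_kM_k\le M_l(1+d+|y|^2)$. Integration against $\mu$ now shows that
$\E\max_kP_k\le P_0\,\E_\Q[1+d+|y_{t_l}|^2]\le C$.
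\end{proof}

\begin{corollary}\label{cor:model}
One has $\E|\sum_{k<n}e_{k+1}|\le C\sqrt h\log n$ and
\[
 \max_{l\le k_-}\E\Big|\sum_{k<l}e_{k+1}\Big|+\E\Big|\sum_{k_+\le k<n}e_{k+1}\Big|
 \le C\sqrt h\log\log n=o(s_n).
\]
\end{corollary}

\begin{proof}
For $k\le n-2$ take $x_{k+1}=e_{k+1}/(\sqrt hP_k)$. Then $v_k\le C/m_k$ by
Lemma~\ref{lem:step} and \eqref{eq:moments}, so each dyadic block contributes at
most $C\sqrt h$. There are $O(\log n)$ blocks in all, and $O(\log\log n)$ of them
meet the two shorter ranges. For the last period we use the Gaussian inequality
$\E|f(\xi)-\E f(\xi)|\le C\int\phi_1\dd|Df|$, see \cite{Pis}, which extends from
smooth functions by mollification. It gives
$\E|e_n|\le C\sqrt h\,\E[P_{n-1}]\le C\sqrt h$.
\end{proof}

\subsection{Total variance and local dimension}

By Lemma~\ref{lem:step}, the error of period $k+1$, in units of $\sqrt hP_k$, has
variance close to $\frac12|\gamma_k|^2$. To leading order, the sum of these
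variances depends only on where the path ends.

\begin{proposition}\label{prop:clock}
In $\Q$-probability,
\[
 \frac1{\log n}\sum_{k<k_+}|\gamma_k|^2\to a(W_1)^2 .
\]
The same holds for the sum over $k_-\le k<k_+$.
\end{proposition}

\begin{proof}
Let $t=t_{k_+}$ and $\tau=1-t$, so that $\log(1/\tau)\sim\log n$. Write
$\bar\beta_s=(\nabla P/P)(s,W_s)$ and $\bar\gamma_s=(D^2u/P)(s,W_s)$. By
\eqref{eq:deriv} their $L^p(\Q)$ norms are at most $C_p(1-s)^{-1/2}$.

\textit{Step 1:} Restricting the integral which defines $P$ to a ball gives
\[
 P(t,W_t)\ge(2\pi\tau)^{-d/2}e^{-(1+|y_t|)^2/2}\,\mu\big(B(W_1,\sqrt\tau)\big).
\]
On the event $\{|y_t|\le\log n\}$, every $x$ outside $B(W_1,2\sqrt\tau\log n)$
satisfies $|x-W_t|\ge\max\{\sqrt\tau\log n,\,|x-W_1|/2\}$. On this event,
\[
 P(t,W_t)\le\tau^{-d/2}\Big(\mu\big(B(W_1,2\sqrt\tau\log n)\big)
 +e^{-(\log n)^2/4}\int e^{-|x-W_1|^2/16}\mu(\mathrm dx)\Big).
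\]
By (A2) both balls have measure $\tau^{\dim_\mu(W_1)/2+o(1)}$, $\Q$-a.s. As $y_t$
is tight, we conclude that $2\log P(t,W_t)/\log n\to a(W_1)^2$ in
$\Q$-probability.

\textit{Step 2:} By Girsanov's theorem, $\tilde W=W-\int_0^\cdot\bar\beta_s\dd s$
is a $\Q$-Brownian motion on $[0,1)$, and
\[
 \log\frac{P(t,W_t)}{P_0}=\int_0^t\bar\beta_s\cdot\mathrm d\tilde W_s
 +\frac12\int_0^t|\bar\beta_s|^2\dd s .
\]
The stochastic integral has variance $O(\log n)$. Hence
$\int_0^t|\bar\beta_s|^2\dd s/\log n\to a(W_1)^2$.

\textit{Step 3:} Let $R=\nabla u/P$. The $\Q$-martingale $R_s:=R(s,W_s)$ is
bounded by $1$, so its spatial derivative satisfies
$\E_\Q\int_0^1|DR_s|^2\dd s\le1$. Differentiating $\nabla u=PR$ gives
$\bar\gamma_s=R_s\bar\beta_s^\top+DR_s$. By \eqref{eq:limits} we have
$|R_s|\to1$, and thus
\[
 \E_\Q\int_0^t(1-|R_s|^2)|\bar\beta_s|^2\dd s
 \le C\int_0^t\frac{\|1-|R_s|^2\|_{L^2(\Q)}}{1-s}\dd s=o(\log n).
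\]
The triangle inequality in $L^2([0,t])$ shows that
$\int_0^t|\bar\gamma_s|^2\dd s/\log n\to a(W_1)^2$.

\textit{Step 4:} Since $D^2u(s,W_s)$ is a $\P$-martingale, $\bar\gamma$ is a
$\Q$-martingale. Orthogonality of its increments gives
\[
 \E_\Q\sum_{k<k_+}\int_{t_k}^{t_{k+1}}|\bar\gamma_s-\bar\gamma_{t_k}|^2\dd s
 \le h\,\E_\Q|\bar\gamma_t|^2\le C .
\]
As $|\gamma_k|^2=h|\bar\gamma_{t_k}|^2$, the first claim follows from the
triangle inequality. The second follows from
$\E_\Q\sum_{k<k_-}|\gamma_k|^2\le C\log\log n$.
\end{proof}

\section{Pricing and hedging using a floating barrier}\label{sec:hedging}

\subsection{The strategy}

Minus the accumulated hedging error, in units of $\sqrt hP$, is to leading order
\[
 \lambda_l:=-\sum_{k<l}\langle\gamma_k,\chi_{k+1}\rangle .
\]

\begin{definition}\label{def:float}
The \emph{floating barrier hedge} with parameter $z\in\R$ is given by
\[
 \theta_k:=\big(\nabla u+zs_n\nabla A+\sqrt h\,\lambda_k\nabla P\big)(t_k,W_{t_k})
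 \qquad\text{for }k<k_+,
\]
and by the model hedge for $k\ge k_+$.
\end{definition}

The second term hedges a fixed shift. The third reinvests past hedging errors
in $P$.

\begin{lemma}\label{lem:clt}
For every $p<\infty$ one has
$\max_{l\le k_+}\|\lambda_l\|_{L^p(\Q)}\le C_pL_n$. Under $\Q$, the pair
$(a(W_1),\lambda_{k_+}/L_n)$ converges in law to $(a(W_1),a(W_1)N)$.
\end{lemma}

\begin{proof}
Form $\tilde\chi_{k+1}$ from the vector $\tilde\xi_{k+1}$ in \eqref{eq:bridge}.
Then $\|\chi_{k+1}-\tilde\chi_{k+1}\|_{L^p(\Q)}\le C_pm_k^{-1/2}$. By
\eqref{eq:moments}, $\lambda_l$ differs from the $(\Gc_l,\Q)$-martingale
$\tilde\lambda_l:=-\sum_{k<l}\langle\gamma_k,\tilde\chi_{k+1}\rangle$ by at most
$C_p\sum_mm^{-3/2}$ in $L^p(\Q)$. The inequalities of Burkholder and Minkowski
give $\|\tilde\lambda_l\|_{L^p(\Q)}^2\le C_p\sum_{m\le n}m^{-1}$ for $p\ge2$. This
proves the first claim.

The conditional variances of the increments of $\tilde\lambda/L_n$ up to $k_+$
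sum to $\sum_{k<k_+}|\gamma_k|^2/\log n$, which tends to $a(W_1)^2$ by
Proposition~\ref{prop:clock}. Their fourth moments sum to $O(L_n^{-4})$. The
variable $a(W_1)$ is $\Gc_0$-measurable. On $\{a(W_1)=0\}$, Lenglart's inequality
gives $\tilde\lambda_{k_+}/L_n\to0$ in probability. Given any event
$\{a(W_1)\in B\}$ of positive probability with $\inf B>0$, the martingale central
limit theorem \cite[Corollary~3.1]{HH} applies with limiting variance $1$ and
shows that $\tilde\lambda_{k_+}/(a(W_1)L_n)$ is asymptotically standard normal.
The second claim follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\delta$ be the floating barrier hedge with parameter $z$, and set
\[
 Y:=q+zs_nA_0+(\delta\cdot S)_n-Z,\qquad
 \Lambda_n:=z\frac{A_{k_+}}{P_{k_+}}+\frac{\lambda_{k_+}}{L_n}.
\]
Then $\delta\in\Hc$, $\E|Y-s_nP_{k_+}\Lambda_n|=o(s_n)$ and
$\E[Y^-]=s_nA_0\psi(z)+o(s_n)$.
\end{proposition}

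\begin{proof}
Each $\theta_k$ is integrable by \eqref{eq:change}, \eqref{eq:deriv} and
Lemma~\ref{lem:clt}. We insert Lemma~\ref{lem:step} into the definition of $Y$ and
apply the discrete product rule to $\lambda P$. This gives the identity
\begin{align*}
 Y=s_nP_{k_+}\Lambda_n-\sum_{k_+\le k<n}e_{k+1}
 &-\sqrt h\sum_{k<k_+}P_k\big(r^U_{k+1}+zL_nr^A_{k+1}+\lambda_kr^P_{k+1}\big)\\
 &-\sqrt h\sum_{k<k_+}\Delta\lambda_{k+1}\Delta P_{k+1}.
\end{align*}
The first sum is $o(s_n)$ in $L^1(\P)$ by Corollary~\ref{cor:model}. We show that
the other two sums are bounded in $L^1(\P)$, which suffices as $\sqrt h=o(s_n)$.

To the second sum we apply Lemma~\ref{lem:sum}. H\"older's inequality with
exponents $5$ and $5/4$ gives $v_k\le C(L_n^2m_k^{-2}+h)$. Since
$\log^4n\le m_k\le n$, the sum over the dyadic blocks is at most
$C(L_n/\log^2n+1)$.

For the third sum, write
\[
 \Delta\lambda_{k+1}\Delta P_{k+1}=-P_k\langle\gamma_k,\chi_{k+1}\rangle
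 \Big(\beta_k\cdot\xi_{k+1}+\big\{\beta_k\cdot(\zeta_{k+1}-\xi_{k+1})+r^P_{k+1}\big\}\Big).
\]
The term with $\beta_k\cdot\xi_{k+1}$ is odd in $\xi_{k+1}$, hence centred, and
Lemma~\ref{lem:sum} applies with $v_k\le Cm_k^{-2}$. The term with the braces has
$L^1(\P)$ norm at most $Cm_k^{-3/2}$, by \eqref{eq:change} and Cauchy--Schwarz,
and this is summable. The estimate for $Y$ is proved.

By \eqref{eq:limits} and Lemma~\ref{lem:clt}, $\Lambda_n$ is bounded in $L^2(\Q)$
and converges in law to $a(W_1)(z+N)$. Therefore
\[
 \E[P_{k_+}\Lambda_n^-]=P_0\,\E_\Q[\Lambda_n^-]\to P_0\,\E_\Q[a(W_1)]\,\psi(z)
 =A_0\psi(z). \qedhere
\]
\end{proof}

\subsection{A lower bound for all strategies}

We test the hedging loss against a $[0,1]$-valued martingale which is orthogonal
to all trading gains. Its increments are built from a bounded substitute for
$\chi$.

\begin{lemma}\label{lem:eta}
For all large $n$ and all $R\ge1$ there is a function $\eta$ of $\xi$, with
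values in the symmetric matrices, such that for $i=1,\dots,d$
\begin{gather*}
 \E[\eta]=\E[\eta\zeta^i]=0,\qquad |\E[\eta\xi^i]|\le C\sqrt h,\\
 |\eta|\le CR,\qquad\|\eta-\chi\|_{L^6(\P)}\le C(R^{-1}+\sqrt h),
\end{gather*}
with $C$ independent of $R$.
\end{lemma}

\begin{proof}
Let $\eta'$ be $\chi1_{\{|\chi|\le R\}}$ minus its mean. It is even in $\xi$, so
$\E[\eta'\zeta^i]=O(\sqrt h)$. Put
$\eta:=\eta'-\sum_lM_l\operatorname{sgn}(\xi^l)$, where the matrices $M_l$ solve
$\sum_lM_l\,\E[\operatorname{sgn}(\xi^l)\zeta^i]=\E[\eta'\zeta^i]$. The
coefficient matrix of this system tends to $\sqrt{2/\pi}\,\mathrm{Id}$, and so
$M_l=O(\sqrt h)$. All claims follow.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose $A_0>0$. For $w\in\R$ and $\delta\in\Hc$ put
\[
 X:=\frac{w+(\delta\cdot S)_{k_-}-U_{k_-}}{s_nA_{k_-}} .
\]
Then, uniformly in $w$ and $\delta$,
\[
 \E\big[(Z-w-(\delta\cdot S)_n)^+\big]\ge s_n\,\E[A_{k_-}\psi(X)]-o(s_n).
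\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1/2)$. Constants and $o(1)$ terms in this proof may depend on
$\eps$, but not on $w$ or $\delta$. Take $\eta$ from Lemma~\ref{lem:eta} with
$R=\sqrt{L_n}$ and write $\eta_k=\eta(\xi_k)$.

\textit{Step 1:} We construct the test martingale. Start from
$V_{k_-}:=(A_{k_-}/P_{k_-})^2\le d$ and $D_{k_-}:=\Phi(-X)$. For $k\ge k_-$ set
\[
 \Delta V_{k+1}:=-\frac{|\gamma_k|^2}{2L_n^2},\qquad
 \Delta M_{k+1}:=\frac{\langle\gamma_k,\eta_{k+1}\rangle}{L_n}.
\]
Let $\tau$ be the first $k\ge k_-$ at which $V_k<\eps$, or
$D_k\notin[\eps,1-\eps]$, or $|\gamma_k|>1$, or $k=k_+$. Here $D$ is defined
recursively by
\[
 \Delta D_{k+1}:=\omega_k\Delta M_{k+1},\qquad\omega_k:=I(D_k)/\sqrt{V_k},
 \qquad k_-\le k<\tau,
\]
and is constant from $\tau$ on. For $k<\tau$ we have $\omega_k\le C$,
$|\Delta V_{k+1}|\le L_n^{-2}$ and $|\Delta D_{k+1}|\le CL_n^{-1/2}$. So for
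large $n$ all steps before $\tau$ stay inside the rectangle
$[\eps/2,d]\times[\eps/2,1-\eps/2]$.

In particular, $D$ is a $[0,1]$-valued $\P$-martingale, and
$\E_k[D_{k+1}\zeta_{k+1}]=0$ by Lemma~\ref{lem:eta}. Gains after $k_-$ are thus
orthogonal to $D_n$, and
\begin{equation}\label{eq:dual}
\begin{aligned}
 \E\big[(Z-w-(\delta\cdot S)_n)^+\big]&\ge\E\big[D_n(Z-w-(\delta\cdot S)_n)\big]\\
 &=\E[D_n(Z-U_{k_-})]-s_n\E[A_{k_-}X\Phi(-X)].
\end{aligned}
\end{equation}

\textit{Step 2:} By orthogonality, Lemma~\ref{lem:step} and \eqref{eq:change},
\begin{align*}
 \E[D_n(Z-U_{k_-})]&=\sum_{k_-\le k<k_+}\E[\Delta D_{k+1}e_{k+1}]\\
 &=\frac{s_nP_0}{L_n^2}\,\E_\Q\sum_{k_-\le k<\tau}\omega_k\,
 \E_k\big[\langle\gamma_k,\eta_{k+1}\rangle
 \big(\langle\gamma_k,\chi_{k+1}\rangle+r^U_{k+1}\big)\big].
\end{align*}
The remainders contribute at most $C\sum_{m\le n}m^{-1/2}(m^{-1}+\sqrt h)\le C$
to the $\Q$-expectation. The other part of the conditional expectation is
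$(\frac12+o(1))|\gamma_k|^2$. Since $\sum_k\E_\Q|\gamma_k|^2\le CL_n^2$, we obtain
\begin{equation}\label{eq:reward}
 \E[D_n(Z-U_{k_-})]=-s_nP_0\,\E_\Q\sum_{k_-\le k<\tau}\omega_k\Delta V_{k+1}+o(s_n).
\end{equation}

\textit{Step 3:} The function $F(v,x):=\sqrt v\,I(x)$ is smooth on the rectangle.
At $(V_k,D_k)$ it satisfies $F_v=\omega_k/2$ and $F_{xx}=-1/\omega_k$. With
$F_k:=F(V_k,D_k)$, Taylor's formula gives for $k<\tau$
\[
 \Delta F_{k+1}-\omega_k\Delta V_{k+1}
 =F_x\,\omega_k\Delta M_{k+1}-\frac{\omega_k}2\big((\Delta M_{k+1})^2+\Delta V_{k+1}\big)
 +O\big(|\Delta M_{k+1}|^3+|\Delta V_{k+1}|^{3/2}\big).
\]
From \eqref{eq:compare}, Lemma~\ref{lem:eta} and $h\le m_k^{-1}$ we get
\begin{align*}
 \big|\E_\Q[\Delta M_{k+1}|\Gc_k]\big|&\le C\Theta_k|\gamma_k|\,m_k^{-1}L_n^{-1},\\
 \big|\E_\Q[(\Delta M_{k+1})^2|\Gc_k]+\Delta V_{k+1}\big|
 &\le\big(o(1)+C\Theta_km_k^{-1/2}\big)|\gamma_k|^2L_n^{-2},\\
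 \E_\Q[|\Delta M_{k+1}|^3|\Gc_k]+|\Delta V_{k+1}|^{3/2}&\le C\Theta_k|\gamma_k|^3L_n^{-3}.
\end{align*}
By \eqref{eq:moments}, the $\Q$-expectations of the right-hand sides sum to
$o(1)$. Hence
\begin{equation}\label{eq:bellman}
 -\E_\Q\sum_{k_-\le k<\tau}\omega_k\Delta V_{k+1}=\E_\Q[F_{k_-}]-\E_\Q[F_\tau]+o(1).
\end{equation}

\textit{Step 4:} By \eqref{eq:limits} and Proposition~\ref{prop:clock},
$V_{k_+}\to0$ in $\Q$-probability. Moreover,
$\Q[\max_{k\le k_+}|\gamma_k|>1]\le C\sum_{m\ge\log^4n}m^{-2}\to0$. Outside an
event of vanishing probability, which does not depend on $w$ or $\delta$, we
therefore have $V_\tau<\eps$ or $D_\tau\notin[\eps,1-\eps]$. It follows that
\[
 \E_\Q[F_\tau]\le\sqrt\eps+\sqrt d\,I(\eps)+o(1).
\]
On the other hand, $P_0\,\E_\Q[F_{k_-}]=\E[A_{k_-}\varphi(X)]$. By
\eqref{eq:reward} and \eqref{eq:bellman}, the right-hand side of \eqref{eq:dual}
is at least
\[
 s_n\Big(\E[A_{k_-}\psi(X)]-P_0\big(\sqrt\eps+\sqrt d\,I(\eps)\big)-o(1)\Big).
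\]
Since $\eps$ was arbitrary, the claim follows.
\end{proof}

\subsection{The price and the optimal hedges}\label{subsec:price}

We call strategies $\delta^n\in\Hc$ \emph{asymptotically optimal} if
$\rho(-Z+(\delta^n\cdot S)_n)=p_n(Z)+o(s_n)$.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] As $n\to\infty$,
\[
 p_n(Z)=q+\big(\kappa_\alpha A_0+o(1)\big)\sqrt{\frac{\log n}{2n}} .
\]
\item[(ii)] The floating barrier hedge with parameter $z_\alpha$ is
asymptotically optimal.
\item[(iii)] If $A_0>0$, every asymptotically optimal sequence satisfies
\[
 \max_{k\le k_-}\E\big|(\delta^n\cdot S)_k-(\delta^H\cdot S)_k
 -z_\alpha s_n(A_k-A_0)\big|=o(s_n).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Use the floating barrier hedge and $w=q+z_\alpha s_nA_0$ in \eqref{eq:ES}. By
Proposition~\ref{prop:upper} and \eqref{eq:J}, its risk is at most
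$q+\kappa_\alpha A_0s_n+o(s_n)$. If $A_0=0$, then (i) and (ii) follow from
$p_n(Z)\ge q$.

Let $A_0>0$. For any $\delta$, let $w$ be a minimizer in \eqref{eq:ES} and let $X$
be as in Proposition~\ref{prop:lower}. Since $w-q=s_n\E[A_{k_-}X]$, that
proposition gives
\begin{equation}\label{eq:key}
 \rho\big(-Z+(\delta\cdot S)_n\big)\ge q+s_n\,\E[A_{k_-}J(X)]-o(s_n),
\end{equation}
uniformly in $\delta$. As $J\ge\kappa_\alpha$ and $\E[A_{k_-}]=A_0$, this proves
(i) and (ii).

For an asymptotically optimal sequence, \eqref{eq:key} forces
$\E[A_{k_-}(J(X)-\kappa_\alpha)]\to0$. By strict convexity, for each $\eps>0$
there is $C_\eps$ with $|x-z_\alpha|\le\eps+C_\eps(J(x)-\kappa_\alpha)$ for all
$x$. Thus $\E[A_{k_-}|X-z_\alpha|]\to0$. In other words, the martingale
\[
 w+(\delta^n\cdot S)_k-U_k-z_\alpha s_nA_k
\]
has $L^1$ norm $o(s_n)$ at $k_-$, and hence at all earlier dates. Subtracting its
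initial value and applying Corollary~\ref{cor:model} gives (iii).
\end{proof}

Since $t_{k_-}\to1$, part (iii) determines the optimal gains, up to $o(s_n)$, on
every interval $[0,t]$ with $t<1$. For $\alpha=1/2$ they are those of the model
hedge. This level also gives the best $L^1$ approximation by discrete stochastic
integrals.

\begin{corollary}\label{cor:L1}
Under \textup{(A1)} and \textup{(A2)},
\[
 \inf_{\delta\in\Hc}\E\big|Z-q-(\delta\cdot S)_n\big|
 =\big(A_0+o(1)\big)\sqrt{\frac{\log n}{\pi n}} .
\]
\end{corollary}

\begin{proof}
The error is centred, so its $L^1$ norm is twice the mean of its positive part.
This is at least $p_n(Z)-q$ with $\alpha=1/2$, where
$\kappa_{1/2}=2\psi(0)=\sqrt{2/\pi}$. Proposition~\ref{prop:upper} with $z=0$
gives the matching upper bound.
\end{proof}

\subsection{Extension to optimized certainty equivalents}

Let $\ell$ be convex, non-decreasing and Lipschitz, with $\ell(0)=0$ and
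$\ell(x)\ge x$. Denote its one-sided derivatives at $0$ by $l_-\le1\le l_+$. At
the order $s_n$, only the kink of $\ell$ is priced.

\begin{corollary}
For $\rho(X)=\inf_w\{w+\E[\ell(-X-w)]\}$, Theorem~\ref{thm:main}\textup{(i)}
holds with $\kappa_\alpha$ replaced by
\[
 (l_+-l_-)\,I\Big(\frac{1-l_-}{l_+-l_-}\Big),
\]
which is read as $0$ if $l_+=l_-$.
\end{corollary}

\begin{proof}
For $\ell_0(x):=l_-x+(l_+-l_-)x^+$ we repeat the proof of
Theorem~\ref{thm:main}(i) with $J(x)=(1-l_-)x+(l_+-l_-)\psi(x)$. The stated
constant is $\inf J$, and the upper bound uses an arbitrary fixed $z$. Since
$\ell\ge\ell_0$, the lower bound carries over to $\ell$.

For the upper bound write $\ell(x)-\ell_0(x)=|x|f(x)$, with $f$ bounded and
$f(x)\to0$ as $x\to0$. By Proposition~\ref{prop:upper} and the Lipschitz property,
\[
 \E[(\ell-\ell_0)(-Y)]=s_nP_0\,\E_\Q\big[|\Lambda_n|f(-s_nP_{k_+}\Lambda_n)\big]+o(s_n).
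\]
By (A1), $|\nabla u(t,x)|\le Ce^{C|x|}(1-t)^{-1/2}$. Together with
\eqref{eq:limits}, this gives $s_nP_{k_+}=O(L_n/\log^2n)\to0$, $\Q$-a.s. As
$\Lambda_n$ is bounded in $L^2(\Q)$, the display is $o(s_n)$.
\end{proof}

\section{Digital options}\label{sec:digital}

In Sections~\ref{subsec:shift} and~\ref{subsec:memory} we take $d=1$, $\Sigma>0$
and $Z=1_{\{S_1\ge K\}}=1_{\{W_1\ge b\}}$. Then $\mu$ is the unit mass at $b$, and
\[
 u(t,x)=\Phi\Big(\frac{x-b}{\sqrt{1-t}}\Big),\qquad P=A=\partial_xu,\qquad
 \beta_k=\gamma_k=\frac{y_{t_k}}{\sqrt{m_k}} .
\]
Here $W_1=b$ under $\Q$, so we read $y_t$ as the adapted quantity
$(b-W_t)/\sqrt{1-t}$. Note that $u(t,x+\epsilon)$ is the model price of the
digital with barrier $b-\epsilon$.

\subsection{The size of the barrier shift}\label{subsec:shift}

Define a moving barrier by
\begin{equation}\label{eq:barrier}
 b_0:=b-z_\alpha s_n,\qquad
 b_{k+1}:=b_k+\frac{b-W_{t_k}}{2(1-t_k)}\big((W_{t_{k+1}}-W_{t_k})^2-h\big).
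\end{equation}
Let $\bar b_k$ be the point of $[b-\sqrt h\log n,\,b+\sqrt h\log n]$ closest to
$b_k$.

\begin{theorem}\label{thm:shift}
For the digital option the following hold.
\begin{itemize}
\item[(i)] $p_n(Z)=u(0,\kappa_\alpha s_n)+o(s_n)$.
\item[(ii)] Every asymptotically optimal sequence satisfies
\[
 \max_{k\le k_-}\E\big|u(0,z_\alpha s_n)+(\delta^n\cdot S)_k
 -u(t_k,W_{t_k}+z_\alpha s_n)\big|=o(s_n).
\]
\item[(iii)] It is asymptotically optimal to hold the model delta of the digital
with barrier $\bar b_k$ for $k<k_+$, and the model hedge afterwards.
\end{itemize}
\end{theorem}

\begin{proof}
For $t\le t_{k_-}$ we have $|\partial_x^2u|\le\log n$, and $s_n^2\log n=o(s_n)$.
So (i) and (ii) follow from Theorem~\ref{thm:main}, Corollary~\ref{cor:model} and
Taylor's formula.

For (iii), put $\epsilon_k:=b-b_k=z_\alpha s_n+\sqrt h\lambda_k$ and
$\bar\epsilon_k:=b-\bar b_k$. For $k<k_+$, Definition~\ref{def:float} prescribes
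$\theta_k=P_k+\epsilon_k\partial_xP$, whereas (iii) prescribes
$\bar\theta_k=P(t_k,W_{t_k}+\bar\epsilon_k)$. Since
$|\bar\epsilon_k|\le\sqrt{1-t_k}$, Taylor's formula for the heat kernel gives
\[
 |\bar\theta_k-\theta_k|\le P_k\Big(C\Theta_k\frac{\log^2n}{m_k}
 +|\beta_k|\frac{|\epsilon_k-\bar\epsilon_k|}{\sqrt h}\Big).
\]
The last fraction is at most $(\epsilon_k/\sqrt h)^4/\log^3n$. By
Lemma~\ref{lem:clt}, its $L^4(\Q)$ norm is at most $C/\log n$. We may thus apply
Lemma~\ref{lem:sum} to $x_{k+1}=(\bar\theta_k-\theta_k)\zeta_{k+1}/P_k$ with
\[
 v_k\le C\Big(\frac{\log^4n}{m_k^2}+\frac1{m_k\log^2n}\Big),\qquad m_k\ge\log^4n .
\]
The gains of the two strategies therefore differ by $O(\sqrt h)=o(s_n)$ in
$L^1(\P)$, and $\rho$ is Lipschitz on $L^1(\P)$.
\end{proof}

For maturity $T$ and volatility $\sigma$ one has $\Sigma=\sigma\sqrt T$. The
barrier $b-zs_n$ then corresponds to the strike
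$K\exp(-z\sigma\sqrt{\Delta t\log n/2})$ with $\Delta t=T/n$. This is the rule
stated in the introduction.

\begin{remark}
A call spread with unit maximal payout and strikes within $O(n^{-1/2})$ of $K$
differs from the digital by $O(n^{-1/2})=o(s_n)$ in $L^1(\P)$. It therefore has
the same price asymptotics and the same asymptotically optimal strategies. The
spread in \cite{BGTW} is of this kind: it has width $1$, and a daily standard
deviation of the spot at the initial volatility is $100\cdot0.2/\sqrt{365}\approx1.05$.
For these parameters and $n=30$, the hedging shift is about $0$, $2.2$ and $3.1$ at
the levels $50\%$, $95\%$ and $99\%$. These are leading-order values, and we have
no error bound for such a small $n$.
\end{remark}

\subsection{Hedging without memory}\label{subsec:memory}

Besides their semi-recurrent networks, the authors of \cite{BGTW} use a simpler
architecture whose only input at each date is the current market state. For a
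call without transaction costs, the two perform alike in their experiments. Let
$p_n^0(Z)$ be the infimum in \eqref{eq:ES} over all $\delta\in\Hc$ of the form
$\delta_k=f_k(S_{t_k})$, with arbitrary measurable $f_k$ which may depend on $n$.
This class contains the simpler networks of every size, the model hedge, and every
fixed barrier shift.

\begin{theorem}\label{thm:memory}
For the digital option, every $\alpha\in(0,1)$ and all large $n$,
\[
 c\,\frac{\log n}{\sqrt n}\le p_n^0(Z)-q\le C\,\frac{\log n}{\sqrt n}.
\]
The same bounds hold for the best $L^1$ error in this class.
\end{theorem}

\begin{proof}
The model hedge gives the upper bounds, by Corollary~\ref{cor:model}. For the
lower bounds, fix $\delta$ in the class and put $X:=Z-q-(\delta\cdot S)_n$. The
probability density $1+\alpha(1_{\{X>0\}}-\P[X>0])$ takes values in
$[0,1/(1-\alpha)]$. Testing \eqref{eq:ES} against it gives
$\rho(-X)\ge\frac\alpha2\E|X|$. So it suffices to show $\E|X|\ge c\sqrt h\log n$.

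Let $x_k:=(W_{t_k}-b)/\sqrt h$, a random walk with standard normal steps. Let
$\mathcal M$ be the set of powers of $16$ in $[m_*,\sqrt n]$, where $m_*$ is a
large constant. For $m\in\mathcal M$ put $i=n-4m$, $j=n-m$ and
\[
 B_m:=\{x_i/\sqrt m\in[-2,-1]\},\qquad X_m:=\E_j[X]-\E_i[X],\qquad
 \Kc_m:=\Fc_i\vee\sigma(x_j,\dots,x_n).
\]
Then $\P[B_m]\ge c\sqrt{mh}$ and $\E|X_m|\le2\E|X|$.

\textit{Step 1:} We construct a bounded variable correlated with $X_m$. Take
$\eta$ from Lemma~\ref{lem:eta}, with $R$ fixed and so large that
$\E[\eta\chi]\ge1/4$. For a small constant $\eps>0$, let $D_{i+m}:=0$ and, for
$i+m\le k<i+2m$,
\[
 \Delta D_{k+1}:=\frac{\eps}{\sqrt m}\,1_{G_k}\,\eta(\xi_{k+1}),\qquad
 G_k:=B_m\cap\{x_k/\sqrt m\in[-2,-1],\ |D_k|\le1\}.
\]
Put $D:=D_{i+2m}$. On $B_m$, the condition on $x_k$ has $\Fc_i$-conditional
probability at least $c$, while $\P[|D_k|>1|\Fc_i]\le C\eps^2$. We fix $\eps$ so
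small that $\P[G_k]\ge c\,\P[B_m]$ and $|D|\le2\cdot1_{B_m}$.

On $G_k$ we have $2m<m_k\le3m$ and $y:=y_{t_k}\in[1/\sqrt3,\sqrt2]$. By
Lemma~\ref{lem:step},
\[
 \E_k[\eta(\xi_{k+1})e_{k+1}]\ge\frac{\varphi(y)}{\sqrt{m_k}}
 \Big(\frac{y}{4\sqrt{m_k}}-C\big(m^{-1}+\sqrt h\big)\Big)\ge\frac cm
\]
if $m_*$ and $n$ are large. Since $D$ is orthogonal to trading gains,
\begin{equation}\label{eq:corr}
 \E[DX_m]=\sum_k\E[\Delta D_{k+1}e_{k+1}]\ge c\,m^{-1/2}\,\P[B_m]\ge c\sqrt h .
\end{equation}

\textit{Step 2:} We show that $|\E[D|\Kc_m]|\le Cm^{-1/2}$. As $\eta$ is bounded,
the function $f(x,v):=\E[\eta(x+\sqrt vN)]$ has bounded first and second
derivatives on $\R\times[1/2,1]$. Moreover, $f(0,1)=0$ and
$\partial_xf(0,1)=\E[\eta\xi]=O(\sqrt h)$. Given $\Fc_k\vee\Kc_m$, the step
$\xi_{k+1}$ is normal with mean $(x_j-x_k)/(j-k)$ and variance $1-1/(j-k)$. With
$\bar x:=|x_j|/\sqrt m$, Taylor's formula gives
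\[
 \big|\E[\eta(\xi_{k+1})|\Fc_k\vee\Kc_m]\big|\le C(1+\bar x^2)/m\qquad\text{on }G_k .
\]
Given $\Kc_m$, and on $B_m$, the variable $x_k/\sqrt m$ is normal with variance
at most $1$ and a mean of modulus at least $\bar x/3-2$. Hence
$\P[G_k|\Kc_m]\le Ce^{-c\bar x^2}$. Summing over the $m$ values of $k$ proves the
claim. Splitting $X_m$ in \eqref{eq:corr} into $\E[X_m|\Kc_m]$ and
$\tilde X_m:=X_m-\E[X_m|\Kc_m]$, we get
\begin{equation}\label{eq:block}
 c\sqrt h\le2\,\E\big[1_{B_m}|\tilde X_m|\big]+Cm^{-1/2}\,\E|X| .
\end{equation}

\textit{Step 3:} The events
$B_m':=B_m\setminus\bigcup_{m'\in\mathcal M,\,m'<m}B_{m'}$ are disjoint, and
$B'_m\in\Kc_m$. For $m'<m$, the event $B_{m'}$ concerns the walk at least $3m/4$
steps after $j$. Thus $\P[B_{m'}|\Fc_j]\le\sqrt{m'/m}$, and
$\P[B'_m|\Fc_j]\ge\frac23\,1_{B_m}$. By the Markov property of the walk,
$\tilde X_m$ is $\Fc_j$-measurable.

We now use that $\delta$ has no memory. Its gains after $j$ are functions of
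$x_j,\dots,x_n$, so $X-X_m$ is $\Kc_m$-measurable and
$\tilde X_m=X-\E[X|\Kc_m]$. Consequently,
\[
 \E\big[1_{B_m}|\tilde X_m|\big]\le\tfrac32\,\E\big[1_{B'_m}|\tilde X_m|\big]
 \le3\,\E\big[1_{B'_m}|X|\big].
\]
Summing \eqref{eq:block} over $m\in\mathcal M$ gives
$c\sqrt h\,|\mathcal M|\le C\,\E|X|$. Since $|\mathcal M|\ge c\log n$, the proof
is complete.
\end{proof}

Restricting to strategies without memory thus multiplies the premium by a factor
of order $\sqrt{\log n}$, whatever the size of the network. By
Theorem~\ref{thm:shift}(iii), the single additional feature $b_k$ in
\eqref{eq:barrier} removes this loss.

\subsection{High-dimensional example}

Let $Z=1_{\{W_1\in E\}}$ be a binary option on $d$ assets, such as a basket or
worst-of digital, where $E$ has locally finite perimeter and (A1) holds. By
Example~\ref{ex:jump}, $A_0$ is the Gaussian perimeter of $E$, that is, the
integral of $\phi_1$ over its reduced boundary $\partial^*E$.
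Theorem~\ref{thm:main} becomes
\[
 \lim_{n\to\infty}\sqrt{\frac{2n}{\log n}}\,\big(p_n(Z)-q\big)
 =\kappa_\alpha\int_{\partial^*E}\phi_1\dd\mathfrak s .
\]
The number of assets enters the limit only through the perimeter. In every
dimension, the optimal strategy of Definition~\ref{def:float} needs only the one
scalar memory variable $\lambda_k$.

The Gaussian isoperimetric inequality states that the perimeter is at least
$I(q)$, with equality for half-spaces; see, for example, \cite{Bob}. Among all
such binary options with a given risk-neutral price, a plain digital on one asset
therefore has the smallest leading-order premium.

\begin{thebibliography}{BGTW19}

\bibitem[AFP00]{AFP}
L.~Ambrosio, N.~Fusco and D.~Pallara, \emph{Functions of bounded variation and
free discontinuity problems}, Oxford University Press, 2000.

\bibitem[BCS98]{BCS}
M.~Broadie, J.~Cvitani\'c and H.~M.~Soner, \emph{Optimal replication of
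contingent claims under portfolio constraints}, Review of Financial Studies
\textbf{11} (1998), 59--79.

\bibitem[BG70]{BG}
D.~L.~Burkholder and R.~F.~Gundy, \emph{Extrapolation and interpolation of
quasi-linear operators on martingales}, Acta Mathematica \textbf{124} (1970),
249--304.

\bibitem[BGK97]{BGK}
M.~Broadie, P.~Glasserman and S.~Kou, \emph{A continuity correction for discrete
barrier options}, Mathematical Finance \textbf{7} (1997), 325--349.

\bibitem[BGTW19]{BGTW}
H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood, \emph{Deep hedging},
Quantitative Finance \textbf{19} (2019), 1271--1291. Section numbers refer to
arXiv:1802.03042.

\bibitem[BM00]{BM}
F.~Barthe and B.~Maurey, \emph{Some remarks on isoperimetry of Gaussian type},
Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques
\textbf{36} (2000), 419--434.

\bibitem[BO11]{BO}
N.~B\"auerle and J.~Ott, \emph{Markov decision processes with
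Average-Value-at-Risk criteria}, Mathematical Methods of Operations Research
\textbf{74} (2011), 361--379.

\bibitem[Bob97]{Bob}
S.~G.~Bobkov, \emph{An isoperimetric inequality on the discrete cube, and an
elementary proof of the isoperimetric inequality in Gauss space}, Annals of
Probability \textbf{25} (1997), 206--214.

\bibitem[BOO23]{BOO}
A.~Blanc-Blocquel, L.~Ortiz-Gracia and R.~Oviedo, \emph{Hedging at-the-money
digital options near maturity}, Methodology and Computing in Applied Probability
\textbf{25} (2023), article~18.

\bibitem[Bro99]{Bro}
S.~Browne, \emph{Reaching goals by a deadline: digital options and
continuous-time active portfolio management}, Advances in Applied Probability
\textbf{31} (1999), 551--577.

\bibitem[CKK26]{CKK}
E.-A.~Cherrat, S.~Kazdaghli and I.~Kerenidis, \emph{Distributional deep
hedging}, Preprint arXiv:2611.26652 (2026).

\bibitem[F\"ol85]{Fol}
H.~F\"ollmer, \emph{An entropy approach to the time reversal of diffusion
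processes}, Lecture Notes in Control and Information Sciences, vol.~69, Springer,
1985, pp.~156--163.

\bibitem[GG10]{GG}
S.~Geiss and E.~Gobet, \emph{Fractional smoothness and applications in finance},
arXiv:1004.3577 (2010).

\bibitem[GT01]{GT01}
E.~Gobet and E.~Temam, \emph{Discrete time hedging errors for options with
irregular payoffs}, Finance and Stochastics \textbf{5} (2001), 357--367.

\bibitem[GT09]{GT09}
S.~Geiss and A.~Toivola, \emph{Weak convergence of error processes in
discretizations of stochastic integrals and Besov spaces}, Bernoulli \textbf{15}
(2009), 925--954.

\bibitem[GT15]{GT15}
S.~Geiss and A.~Toivola, \emph{On fractional smoothness and $L_p$-approximation
on the Gaussian space}, Annals of Probability \textbf{43} (2015), 605--638.

\bibitem[HH80]{HH}
P.~Hall and C.~C.~Heyde, \emph{Martingale limit theory and its application},
Academic Press, 1980.

\bibitem[Kul93]{Kul}
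M.~Kulldorff, \emph{Optimal control of favorable games with a time limit}, SIAM
Journal on Control and Optimization \textbf{31} (1993), 52--69.

\bibitem[MMM22]{MMM}
S.~Min, C.~C.~Moallemi and C.~Maglaras, \emph{Risk-sensitive optimal execution
via a conditional value-at-risk objective}, Preprint arXiv:2201.11962 (2022).

\bibitem[Pis86]{Pis}
G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture
Notes in Mathematics, vol.~1206, Springer, 1986, pp.~167--241.

\bibitem[SSW02]{SSW}
U.~Schmock, S.~E.~Shreve and U.~Wystup, \emph{Valuation of exotic options under
shortselling constraints}, Finance and Stochastics \textbf{6} (2002), 143--172.

\end{thebibliography}

\end{document}
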